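\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Y}{\mathcal Y}

\title{List Decodability of Long Codes at Fixed Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case list size $A'(n,d,e)$ of binary codes of length $n$ and distance $d$ at radius $e$ is expressed exactly in terms of the constant-weight function $A(n,d,e)$, for all sufficiently large $n$, whenever $d\geq 2e-5$ or $e\leq 5$. For even $d\geq4$ the expression is $A'(n,d,e)=A(n,d,e)+A'(n,d,e-d)$. This identity is also proved for large $n\not\equiv e\bmod{d/2}$ when $d\geq 2e-8$, and, at every radius, for large $n$ in explicit residue classes.
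\end{abstract}

\section{Introduction}

A list decoder of radius $e$ reports all codewords within distance $e$ of the received word. If only the length $n$ and the minimum distance $d$ of a binary code are known, the longest possible list has size $A'(n,d,e)$. This is the largest size of a code of length $n$ and distance at least $d$ whose words have weight at most $e$. Requiring weight exactly $e$ gives the classical function $A(n,d,e)$.

Upper bounds on $A'(n,d,e)$ appear in \cite{Elias,GS,Bachoc}. Exact values were studied by Chee, Ge, Ji, Ling and Yin \cite{Chee}. They expressed $A'$ in terms of $A$ for $d\geq 2e-3$, and evaluated $A'$ for $e\leq4$ apart from 42 lengths. Those exceptions came from 21 unknown values of $A(n,4,4)$, which Bao and Ji \cite{BaoJi} have since found. We know of no later extension of either range.

Words whose weights differ by at least $d$ never conflict. So, with $A'=0$ at negative radii, the left side of
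\begin{equation}\label{main}
A'(n,d,e)=A(n,d,e)+A'(n,d,e-d)
\end{equation}
is always at least the right side. This construction is recorded by Bent et al.\ \cite{Bent} and by Bachoc et al.\ \cite{Bachoc}. It need not be optimal at short lengths: $A'(9,6,5)=4$, whereas $A(9,6,5)=3$ \cite{Bent}.

Let $d\geq4$ be even. We prove that (\ref{main}) holds for all sufficiently large $n$ if $d\geq2e-4$ or $e\leq5$. Since odd distances reduce to even ones, both ranges of \cite{Chee} are thereby extended for long codes, to $d\geq 2e-5$ and to $e\leq5$. We also prove (\ref{main}) for large $n\not\equiv e\bmod{d/2}$ if $d\geq 2e-8$, and for large $n$ in explicit residue classes whatever the radius. The full statement is Theorem~\ref{final}, and Table~\ref{summary} lists the principal cases. For all $e>d/2$ and all $n$ above an explicit threshold, Theorem~\ref{bound} bounds $A'(n,d,e)$ by a sum of Johnson bounds.

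\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{$A'(n,d,e)$ for sufficiently large $n$. The cases with $e\leq4$ are due to \cite{Chee}.}
\label{summary}
\medskip
\begin{tabular}{l|l|l}
\hline
Distance and radius & Condition on $n$ & $A'(n,d,e)$\\
\hline\hline
$d=2e-2$, $e\geq3$ & none & $A(n,d,e)$\\
$d=2e-4$, $e\geq5$ & none & $A(n,d,e)$\\
$d=4$, $e\in\{4,5\}$ & none & $A(n,d,e)+1$\\
\hline
$d\in\{2e-6,2e-8\}$, $d>e$ & $n\not\equiv e\bmod{d/2}$ & $A(n,d,e)$\\
$(d,e)\in\{(6,6),(6,7),(8,8)\}$ & $n\not\equiv e\bmod{d/2}$ & $A(n,d,e)+1$\\
$(d,e)=(4,6)$ & $n$ odd & $A(n,d,e)+\lfloor n/2\rfloor$\\
\hline
\end{tabular}
\end{table}

We do not evaluate $A(n,d,e)$, and the proofs are designed so that its value is not needed. For $d=2e-4$, for instance, the bounds of Javadi, Poorhadi and Fallah \cite{JPF} on $A(n,d,e)$ differ in some residue classes by a term linear in $n$. The loss caused by one codeword of weight $e-2$ may also be only linear in $n$. We therefore compare a code containing such a word directly with a better code.

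The better codes are obtained by prescribing the uncovered sets and decomposing what remains, as Caro and Yuster \cite{CY} did for pairs and Javadi et al.\ \cite{JPF} did for triples. The decompositions come from the existence theory of designs \cite{Keevash,GKLO}.

\subsection{Preliminaries}

Words are identified with subsets of $[n]=\{1,\ldots,n\}$, and $\Delta$ denotes Hamming distance. We write $S+x$ for $S\cup\{x\}$, and omit braces in arguments of functions. An \emph{$(n,d,e)$ bounded-weight code} is a family of sets of size at most $e$ with pairwise distances at least $d$. It is \emph{optimal} if it has $A'(n,d,e)$ members.

Elias \cite[Proposition 10(c)]{Elias} showed that
\begin{equation}\label{parity}
A'(n,d-1,e)=A'(n+1,d,e)\qquad\text{for even $d$.}
\end{equation}
In particular $A'(n,2,e)=\sum_{i\leq e}\binom{n-1}{i}$. From now on,
\[
d=2\delta\geq4,\qquad t=e-\delta+1,\qquad n\geq e.
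\]
If $e<\delta$, then $A'=A=1$. If $e=\delta$, then $A'=A=\lfloor n/e\rfloor$. In these two cases let $J(n,d,e)$ denote the common value. Otherwise $t\geq2$, which we assume unless the contrary is stated.

A constant-weight code with parameters $(n,d,e)$ is the same as a \emph{packing}: a family of $e$-sets, called \emph{blocks}, such that every $t$-set lies in at most one block. A set that lies in no block is \emph{uncovered}. Define integers $J_j=J_j(n)$ and remainders $r_j$ by $J_t=1$ and
\begin{equation}\label{rem}
(n-j)J_{j+1}=(e-j)J_j+r_j,\qquad 0\leq r_j<e-j\qquad(j=t-1,\ldots,0).
\end{equation}
Then
\[
J(n,d,e):=J_0=\left\lfloor\frac ne\left\lfloor\frac{n-1}{e-1}\cdots\left\lfloor\frac{n-t+1}{\delta}\right\rfloor\cdots\right\rfloor\right\rfloor
\]
is Johnson's upper bound on $A(n,d,e)$ \cite{Johnson}. Note that $r_{t-1}\neq0$ if and only if $n\not\equiv e\bmod\delta$.

The remainders depend only on $n$ modulo $e!$. Indeed, if $n\equiv n'\bmod e!$, downward induction on $j$ shows that $n$ and $n'$ have the same $r_j$, and that $J_j(n)\equiv J_j(n')$ modulo $e!/\prod_{i=j}^{t-1}(e-i)$.

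\section{Bounds on $A'(n,d,e)$}

The following notation is kept throughout the paper. Given an $(n,d,e)$ bounded-weight code $\C$, let $\PP$ be the packing formed by its words of weight $e$. Let $\Q$ be the set of its words of weight strictly between $e-d$ and $e$. Then
\begin{equation}\label{split}
|\C|\leq|\PP|+|\Q|+A'(n,d,e-d).
\end{equation}
Let $u(S)$ be the number of $(t-1)$-sets that contain $S$ and are uncovered by $\PP$, and put $u=u(\emptyset)$.

\begin{lemma}\label{holes}
$|\Q|\leq u$.
\end{lemma}

\begin{proof}
For $Z\in\Q$, choose a $(t-1)$-set $T_Z$ that contains $Z$ or is contained in $Z$. Since $t-1=e-\delta$, we have $\Delta(Z,T_Z)\leq\delta-1$. A block containing $T_Z$ would be within distance $2\delta-1$ of $Z$, so $T_Z$ is uncovered. If $T_Z=T_{Z'}$, then $\Delta(Z,Z')\leq2\delta-2$, so $Z=Z'$.
\end{proof}

For $|S|\leq t$, let $\deg(S)$ be the number of blocks of $\PP$ containing $S$, and call $f(S)=J_{|S|}-\deg(S)$ the \emph{deficit} of $S$. On $t$-sets, $f$ is the indicator of the uncovered sets. Since $\sum_{x\notin S}\deg(S+x)=(e-|S|)\deg(S)$, equation (\ref{rem}) gives
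\begin{equation}\label{rec}
\sum_{x\notin S}f(S+x)=r_j+(e-j)f(S)\qquad(|S|=j<t).
\end{equation}
As $r_j<e-j$, nonnegativity passes from $(j+1)$-sets to $j$-sets, so $f\geq0$. Put
\[
\kappa_{t-1}=J_{t-1},\qquad \kappa_j=\left\lfloor\frac{t-1-j}{e-j}\,\kappa_{j+1}\right\rfloor\qquad(j=t-2,\ldots,0).
\]
For fixed $d$ and $e$, each $\kappa_j$ grows linearly with $n$.

\begin{lemma}\label{loss}
$f(S)\geq\kappa_{|S|}\,u(S)$ whenever $|S|\leq t-1$.
\end{lemma}

\begin{proof}
This is clear for $|S|=t-1$. If $|S|=j<t-1$, then (\ref{rec}) and downward induction give
\[
r_j+(e-j)f(S)\geq\kappa_{j+1}(t-1-j)u(S)\geq(e-j)\kappa_ju(S).
\]
The claim follows because $f(S)$ is an integer and $r_j<e-j$.
\end{proof}

\begin{theorem}\label{bound}
Let $d=2\delta\geq4$, $e>\delta$ and $n\geq e\binom e\delta+e$. Then
\[
\sum_{i=0}^{\lfloor e/d\rfloor}A(n,d,e-id)\ \leq\ A'(n,d,e)\ \leq\ \sum_{i=0}^{\lfloor e/d\rfloor}J(n,d,e-id).
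\]
If moreover $A(n,d,e)=J(n,d,e)$, then (\ref{main}) holds.
\end{theorem}

\begin{proof}
The lower bound is the construction of \cite{Bent,Bachoc}. The ratios $(t-1-j)/(e-j)$, $0\leq j\leq t-2$, are at most $1-\delta/e$ and have product $1/\binom e\delta$. Also $J_{t-1}\geq(n-e+1)/\delta$. Bounding the rounding errors by a geometric series, we get
\[
\kappa_0>\frac{n-e+1}{\delta\binom e\delta}-\frac e\delta>0.
\]
Thus $\kappa_0\geq1$. Since $f(\emptyset)=J_0-|\PP|$, Lemmas~\ref{holes} and~\ref{loss} give $|\PP|+|\Q|\leq J_0-\kappa_0u+u\leq J_0$. By (\ref{split}),
\[
A'(n,d,e)\leq J(n,d,e)+A'(n,d,e-d).
\]
This proves the last assertion. The threshold on $n$ increases with $e$, so the inequality can be iterated until the radius is at most $\delta$. This proves the upper bound.
\end{proof}

When $A(n,d,e)<J(n,d,e)$, more is needed. Call $n$ \emph{separating} if every $(n,d,e)$ bounded-weight code with $\Q\neq\emptyset$ has $|\PP|+|\Q|<A(n,d,e)$. For such $n$, an optimal code has $\Q=\emptyset$, since otherwise $\PP\cup\Q$ could be replaced by a largest packing. Hence (\ref{main}) follows from (\ref{split}).

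Put $w(f)=\sum_xf(x)$, so that $e|\PP|=nJ_1-w(f)$. By Lemma~\ref{holes}, $n$ is separating if, whenever $\Q\neq\emptyset$, there is a packing whose deficit $f^*$ satisfies
\begin{equation}\label{goal}
w(f)-w(f^*)>eu.
\end{equation}
Note that $u\geq1$ in this situation.

\section{Packings with Prescribed Deficits}

Fix $d$ and $e$, put $M=2\cdot e!$, and let $n$ tend to infinity in a fixed residue class modulo $M$. The remainders $r_j$ are then constants. There are finitely many classes, so it suffices to treat them one at a time. Implied constants never depend on $n$ or on $\C$.

Let $2\leq k\leq t$. A \emph{$k$-profile} on a finite set $V$ is an integer-valued function on the subsets of $V$ of sizes $1,\ldots,k$ that is nonnegative on $k$-sets and satisfies (\ref{rec}) for $1\leq|S|<k$. As before, it is nonnegative everywhere, and $w$ denotes the sum of its values on points.

The deficit of a packing restricts to a $k$-profile. In particular, if $v\geq e$ and $v\equiv n\bmod M$, the empty packing on $v$ points gives the \emph{trivial profile} $S\mapsto J_{|S|}(v)$. It has $w=vJ_1(v)\equiv r_0\bmod e$.

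An integer-valued function $g$ on the $j$-subsets of $[n]$ is \emph{$q$-divisible} if $\binom{q-|R|}{j-|R|}$ divides $\sum_{S\supseteq R}g(S)$ whenever $|R|<j$. A family of $j$-sets is $q$-divisible if its indicator is. We use the following form of the existence theorem for designs.

\begin{theorem}[Glock, K\"uhn, Lo and Osthus \cite{GKLO}]\label{design}
Fix $q>j\geq2$ and $C$, and let $n$ be sufficiently large. Let $G$ be a $q$-divisible family of $j$-subsets of $[n]$ such that each $(j-1)$-set lies in at most $C$ of the $j$-sets outside $G$. Let $\Y$ be a family of $q$-sets such that each $j$-set lies in at most $C$ members of $\Y$. Then there is a family of $q$-sets, none of them in $\Y$, whose $j$-subsets partition $G$.
\end{theorem}

For $\Y=\emptyset$ this is due to Keevash \cite[Theorem 1.4]{Keevash}. The stated form is \cite[Theorem 3.7]{GKLO}, whose hypothesis is supplied by Example 3.9 (with $p=1$) and Proposition 3.12 of that paper.

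\subsection{From Profiles to Packings}

The next two statements carry to higher strength the method of \cite[Lemmas 4 and 6]{JPF}, which treat $j=2$ and $t=3$.

\begin{lemma}\label{lift}
Fix integers $j\geq2$, $r\geq1$ and $C\geq0$, and let $n$ be sufficiently large. Let $g\geq r$ be a $(j+1)$-divisible function on the $j$-subsets of $[n]$ such that $\sum_{S\supset R}(g(S)-r)\leq C$ for every $(j-1)$-set $R$. Then there is a family of distinct $(j+1)$-sets in which every $j$-set $S$ is contained exactly $g(S)$ times.
\end{lemma}

\begin{proof}
Let $\Y_1$ consist of the $(j+1)$-sets whose sum is congruent modulo $n$ to one of $1,\ldots,r-1$. These are $r-1$ of the classes of Graham and Sloane \cite{GrS}. A $j$-set $S$ lies in at most $r-1$ members of $\Y_1$. It lies in exactly $r-1$ unless $y+\sum_{x\in S}x$ is one of these residues for some $y\in S$. At most $(j+1)(r-1)$ such exceptional sets contain a given $(j-1)$-set. Hence $h=g-1-\deg_{\Y_1}$ is nonnegative, and
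\[
\sum_{S\supset R}h(S)\leq C':=C+(j+1)r^2\qquad(|R|=j-1).
\]

Make a list in which each $j$-set $S$ occurs $h(S)$ times. We give each entry $S$ in turn an \emph{apex} $x\notin S$, and call the $j$-subsets of $S+x$ that contain $x$ the \emph{sides} of the entry. With $H=j^2C'$, we require that
\begin{enumerate}[(a)]
\item $S+x\notin\Y_1$;
\item no side is a listed set or a side of an earlier entry;
\item for each $(j-2)$-subset $R'$ of $S$, fewer than $H$ earlier entries contain $R'$ and have apex $x$.
\end{enumerate}
As long as these rules are obeyed, a $(j-1)$-set $R$ lies in at most $C'+2(j-1)H$ sides. Indeed, at most $C'$ entries contain $R$, and each gives one such side. For each $x\in R$, at most $H$ entries contain $R\setminus\{x\}$ and have apex $x$, and each gives two. So (a) and (b) exclude $O(1)$ choices of apex. At most $C'n$ entries contain a given $(j-2)$-set, so (c) excludes at most $\binom j2C'n/H\leq n/2$ choices. An apex is therefore always available.

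By (a) and (b), the sets $S+x$ are distinct and form a family $\Y_2$ disjoint from $\Y_1$. The function $g-\deg_{\Y_1\cup\Y_2}$ is the indicator of the family $G$ of $j$-sets that are not sides. It is $(j+1)$-divisible, because $g$ is, and so is the family of $j$-subsets of any $(j+1)$-set. Each $j$-set lies in at most $r+C$ members of $\Y_1\cup\Y_2$. Theorem~\ref{design}, applied to $G$ with $\Y=\Y_1\cup\Y_2$, provides the remaining sets.
\end{proof}

\begin{proposition}\label{realize}
Let $2\leq k\leq t$, and suppose that $r_j\neq0$ for $k\leq j<t$. Fix $C$ and let $n$ be sufficiently large. Let $f^*$ be a $k$-profile on $[n]$ with $w(f^*)\equiv r_0\bmod e$ and with $f^*\leq C$ on $(k-1)$-sets. If $k=t$, suppose also that $f^*\leq1$ on $t$-sets. Then $f^*$ extends to the deficit of a packing.
\end{proposition}

\begin{proof}
Put $f^*(\emptyset)=(w(f^*)-r_0)/e$, so that (\ref{rec}) also holds at $\emptyset$. Suppose that $f^*$ has been extended to a $j$-profile, $k\leq j\leq t$, that is bounded on $(j-1)$-sets. By (\ref{rec}), the sums $\sum_{x\notin R}f^*(R+x)$ with $|R|=j-1$ are bounded, and hence so is $f^*$ on $j$-sets.

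The integers $D(S)=J_{|S|}-f^*(S)$ satisfy $\sum_{x\notin S}D(S+x)=(e-|S|)D(S)$ for $|S|<j$. Consequently
\begin{equation}\label{div}
\sum_{S\supseteq R,\ |S|=j}D(S)=\binom{e-i}{j-i}D(R)\qquad(|R|=i<j).
\end{equation}
If $j<t$, define on $j$-sets
\[
g(S)=r_j+(e-j)f^*(S)=(n-j)J_{j+1}-(e-j)D(S).
\]
By (\ref{div}),
\[
\sum_{S\supseteq R}g(S)=(j+1-i)\left[\binom{n-i}{j+1-i}J_{j+1}-\binom{e-i}{j+1-i}D(R)\right],
\]
so $g$ is $(j+1)$-divisible. Lemma~\ref{lift} applies with $r=r_j$. The indicator of the resulting family extends $f^*$ to a $(j+1)$-profile.

When $j=t$, the function $D$ on $t$-sets is the indicator of a family $G$, which is $e$-divisible by (\ref{div}). Theorem~\ref{design} gives a packing that covers exactly the members of $G$. By (\ref{div}) again, its degree function is $D$.
\end{proof}

\subsection{Gluing Profiles}

We build large profiles from small ones by the familiar device of filling in groups. Suppose that $r_j=0$ for $3\leq j<k$, and let $f_0$ be a fixed $k$-profile on $v$ points. Write
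\[
n=v_0+Nv,\qquad M\mid N,\qquad e\leq v_0<e+Mv.
\]
Partition $[n]$ into $N$ \emph{groups} of size $v$, each carrying a copy of $f_0$, and one group of size $v_0$, carrying the trivial profile. Let $f_G$ denote the profile on the group $G$.

A set is \emph{transversal} if no two of its points lie in the same group. A \emph{connector of level} $\beta\in\{0,1\}$ is a nonnegative integer-valued function $\varphi$ on the sets of sizes $2,\ldots,k$ that
\begin{enumerate}[(i)]
\item vanishes on sets that are not transversal,
\item equals $\beta$ on transversal pairs, and
\item satisfies (\ref{rec}) at every transversal set $S$ with $2\leq|S|<k$.
\end{enumerate}
If $r_j=0$ for $2\leq j<k$, then the zero function is a connector of level $0$.

Given a connector, define $f^*$ on sets of size at least two by $f^*(S)=f_G(S)$ if $S$ lies in a group $G$, and by $f^*(S)=\varphi(S)$ otherwise. For a point $x\in G$, put $f^*(x)=f_G(x)+\beta(n-|G|)/(e-1)$.

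\begin{lemma}\label{glue}
If $\beta=0$ or $v\equiv n\bmod M$, then $f^*$ is a $k$-profile on $[n]$ and $w(f^*)\equiv r_0\bmod e$.
\end{lemma}

\begin{proof}
The numbers $\beta(n-|G|)/(e-1)$ and $N$ are multiples of $e$. So $f^*$ is integer-valued, and $w(f^*)\equiv v_0J_1(v_0)\equiv r_0\bmod e$.

Equation (\ref{rec}) holds at points by the definition of $f^*(x)$. It holds at larger subsets of a group by (i), and at larger transversal sets by (iii). Any other set has at least three points, and there both sides of (\ref{rec}) vanish.
\end{proof}

\section{Determining $A'(n,d,e)$ under Congruence Conditions}

In this section the radius is arbitrary. We start with the case in which packings come within a constant of the Johnson bound.

\begin{proposition}\label{zero}
If $t=2$, or if $r_1=\cdots=r_{t-1}=0$, then all sufficiently large $n$ in the class are separating.
\end{proposition}

\begin{proof}
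On a set of $r_1+1$ points, let $f_0$ be $0$ on points and $1$ on pairs. This is a $t$-profile; when $t\geq3$, the set is a single point. Gluing with the zero connector gives a bounded $t$-profile $f^*$ that is at most $1$ on $t$-sets and has $w(f^*)=O(1)$. By Lemma~\ref{glue} and Proposition~\ref{realize}, it comes from a packing. Lemma~\ref{loss} gives $w(f)\geq\kappa_1u$, so (\ref{goal}) holds for large $n$.
\end{proof}

In the next case the best profile is never identified. It is approached by repeating a fixed profile, in the manner of Fekete's subadditivity lemma.

\begin{proposition}\label{nonzero}
Let $2\leq k\leq t-1$, and suppose that $r_k,\ldots,r_{t-1}$ are all nonzero. Suppose also that $k\leq4$, or that $r_j=0$ for $2\leq j<k$. Then all sufficiently large $n$ in the class are separating.
\end{proposition}

\begin{proof}
Take the least $k\geq2$ for which $r_k,\ldots,r_{t-1}$ are all nonzero. Then either $r_j=0$ for $2\leq j<k$, or $k=4$, $r_3=0$ and $r_2\neq0$.

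\emph{Step 1: a connector.} We find $\beta$ such that every $k$-profile is at least $\beta$ on pairs, and such that a bounded connector of level $\beta$ exists when $v\equiv n\bmod M$ is fixed and $n$ is large. In the first alternative, take $\beta=0$ and the zero connector.

In the second alternative $e\geq6$. Let $p$ be any $4$-profile and $S$ a pair. Consider the multigraph on the remaining points in which $xy$ has multiplicity $p(S+x+y)$. By (\ref{rec}), the point $x$ has degree $(e-3)p(S+x)$, and
\[
\sum_{x\notin S}p(S+x)=r_2+(e-2)p(S)>0.
\]
So the multigraph has an edge, and this sum is at least $2$. The degree sum is even, so $(e-3)r_2$ is even. Put $\beta=1$ if $r_2=1$, and $\beta=0$ otherwise. Then $p(S)\geq\beta$. The number $s=r_2+(e-2)\beta$ is at least $2$, and $(e-3)s$ is even. Write $s=2a+3b$ with $a\geq0$ and $b\in\{0,1\}$. Then $(e-3)b$ is even.

In the graph of transversal pairs, all degrees are multiples of $M$, and the complement has bounded degree. By Theorem~\ref{design}, this graph has a decomposition into copies of $K_4$ and another into copies of $K_5$. Define $\varphi$ on triples and $4$-sets by adding the following contributions.
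\begin{itemize}
\item Each $K_4$ gives $a$ to each of its triples and $(e-3)a$ to its vertex set.
\item Each $K_5$ gives $b$ to each of its triples and $(e-3)b/2$ to each of its $4$-subsets.
\end{itemize}
Then $\sum_x\varphi(S+x)$ equals $(e-3)\varphi(S)$ for a triple $S$, and equals $2a+3b=s$ for a transversal pair $S$. With the values on pairs prescribed by (i) and (ii), $\varphi$ is a connector of level $\beta$.

\emph{Step 2: the cost of uncovered sets.} For a $k$-profile $p$, put $E(p)=\sum_{|S|=2}(p(S)-\beta)\geq0$. Let $\mu$ be the infimum of $E(p)/|V|$ over all $k$-profiles $p$ on sets $V$ with $|V|\geq e$ and $|V|\equiv n\bmod M$. It is finite, and depends on $n$ only through its residue class.

For a $k$-set $F$, let
\[
z_F(S)=M\Big/\binom{e-|S|}{k-|S|}\quad\text{if $S\subseteq F$},\qquad z_F(S)=0\quad\text{otherwise}.
\]
These values are integers, $z_F(F)=M$, and $\sum_{x\notin S}z_F(S+x)=(e-|S|)z_F(S)$ for $|S|<k$. Hence, restricting the deficit $f$ to sets of sizes $1,\ldots,k$, we see that
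\[
f'=f-\sum_{|F|=k}\lfloor f(F)/M\rfloor\,z_F
\]
is again a $k$-profile on $[n]$. Thus $E(f')\geq\mu n$. Each $z_F$ is at least $1$ on some pair. Since $k\leq t-1$, Lemma~\ref{loss} gives
\[
E(f)-E(f')\geq\sum_F\lfloor f(F)/M\rfloor\geq\lfloor\kappa_k/M\rfloor\sum_Fu(F)\geq\lfloor\kappa_k/M\rfloor\,u.
\]
So there is a constant $\gamma=\gamma(d,e)>0$ such that, for large $n$,
\begin{equation}\label{cost}
E(f)\geq\mu n+\gamma nu.
\end{equation}

\emph{Step 3: a better packing.} Independently of $n$, choose a $k$-profile $f_0$ on $v\geq e$ points, with $v$ in the given class modulo $M$, such that $E(f_0)\leq(\mu+\gamma/2)v$. Glue it with the connector of Step 1. Transversal pairs contribute nothing to $E$, so the resulting profile satisfies
\[
E(f^*)=NE(f_0)+O(1)\leq(\mu+\gamma/2)n+O(1).
\]
It is bounded on sets of size at least two. If $k=2$, then $\beta=0$ and it is also bounded on points. By Lemma~\ref{glue} and Proposition~\ref{realize}, it comes from a packing.

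Summing (\ref{rec}) over points gives $2E(p)+\beta n(n-1)=r_1n+(e-1)w(p)$ for every profile $p$ on $[n]$. Hence (\ref{cost}) yields, for $u\geq1$,
\[
w(f)-w(f^*)=\frac{2\bigl(E(f)-E(f^*)\bigr)}{e-1}\geq\frac{\gamma nu}{e-1}-O(1).
\]
This exceeds $eu$ when $n$ is large.
\end{proof}

\section{Determining $A'(n,2e-4,e)$ and $A'(n,4,5)$}

For these parameters we can also treat the residue classes left over by the previous section.

\subsection{$d=2e-4$}

Here $t=3$ and $e=\delta+2$. The inequality $f(y)\geq1$ below, and the use of small group divisible designs as components of the family of uncovered triples, are found in \cite{JPF}. The new point is that a word of $\Q$ forces such a large deficit that these components need not be optimal.

\begin{proposition}\label{triples}
If $t=3$, then all sufficiently large $n$ are separating.
\end{proposition}

\begin{proof}
By Propositions~\ref{zero} and~\ref{nonzero}, we may assume that $r_2=0$ and $1\leq r_1\leq\delta$.

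For a point $y$, let $G_y$ be the graph of the pairs that form an uncovered triple with $y$, with isolated vertices removed. By (\ref{rec}), a vertex $x$ has degree $\delta f(x,y)$ in $G_y$, and
\[
s_y:=\sum_{x\neq y}f(x,y)=r_1+(\delta+1)f(y)>0.
\]
So $G_y$ has at least $\delta+1$ and at most $s_y$ vertices. It follows that $f(y)\geq1$. Its degree sum $\delta s_y$ is even, so $\delta r_1$ is even. Put
\[
\lambda=\begin{cases}
1,&\text{if $r_1=\delta-1$,}\\
2,&\text{if $r_1\neq\delta-1$ and $r_1$ is even,}\\
3,&\text{otherwise.}
\end{cases}
\]
If $\delta=2$, then $r_1\equiv\binom{n-1}2\not\equiv2\bmod3$, so $\lambda=1$. If $\lambda=3$, then $r_1$ is odd and $\delta$ is even, so $r_1\leq\delta-3$. In every case, $r_1+(\delta+1)\lambda=2m$ for an integer $m\geq\delta$.

Define a $3$-profile $f_0$ on $\mathbb Z_m\times\{1,2,3\}$ as follows. It equals $\lambda$ on points. It equals $1$ on pairs with distinct second coordinates, and on the triples $\{(a,1),(b,2),(c,3)\}$ with $a+b+c\in\{0,\ldots,\delta-1\}$. It vanishes elsewhere. Gluing with the zero connector and applying Proposition~\ref{realize}, we obtain a packing with
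\begin{equation}\label{upper3}
w(f^*)\leq\lambda n+O(1).
\end{equation}
We claim that $\Q\neq\emptyset$ implies
\begin{equation}\label{lower3}
w(f)\geq(\lambda+\tfrac14)n-O(1).
\end{equation}

Let $Z\in\Q$. Every block meets $Z$ in at most $(|Z|+e-d)/2=(|Z|+2-\delta)/2$ points. Suppose first that $|Z|<\delta$. If $Z\neq\emptyset$, its points lie in no block. If $Z=\emptyset$, then $e<d$ and there are no blocks. Either way $w(f)\geq J_1$, which has order $n^2$.

Now suppose that $\delta\leq|Z|\leq\delta+1$, and let $W$ be a $\delta$-subset of $Z$. Every pair in $W$ is uncovered and has deficit $J_2=(n-2)/\delta$. For each $y\notin W$, the set $W$ is a clique of $G_y$, so $f(x,y)\geq1$ for all $x\in W$. Hence $s_x\geq(\delta-1)(n-2)/\delta+n-\delta$ for $x\in W$, and
\[
\sum_{x\in W}f(x)\geq\theta n-O(1),\qquad\text{where }\theta=\frac{2\delta-1}{\delta+1}.
\]
We have $\theta\geq1$ always, and $\theta\geq5/4$ if $\delta\geq3$. Since $f(y)\geq1$ outside $W$, this proves (\ref{lower3}) for $\lambda\leq2$.

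For $\lambda=3$, it suffices to show that $f(y)\geq2$ for all $y\notin W$. Suppose that $f(y)=1$. Then $s_y=r_1+\delta+1\leq2\delta-2$, so no degree in $G_y$ reaches $2\delta$. Thus $G_y$ is $\delta$-regular and has exactly $s_y$ vertices. As $W$ is a clique of size $\delta$, exactly $\delta$ edges leave $W$. There are $b=r_1+1$ vertices outside $W$, where $2\leq b\leq\delta-2$, and each has at least $\delta-b+1$ neighbours in $W$. But
\[
b(\delta-b+1)-\delta=(b-1)(\delta-b)>0,
\]
a contradiction. This proves (\ref{lower3}).

Lemma~\ref{loss} also gives $w(f)\geq2\kappa_1u$. Add $1/16$ of this inequality to $15/16$ of (\ref{lower3}). Since $\frac{15}{16}(\lambda+\frac14)\geq\lambda$, we deduce from (\ref{upper3}) that $w(f)-w(f^*)\geq\kappa_1u/8-O(1)$. Hence (\ref{goal}) holds for large $n$.
\end{proof}

\subsection{$d=4$ and $e=5$}

Here $t=4$ and $M=240$. The graph $K_{2,2,2,2}$ is $6$-regular with $24$ edges, and it contains $16$ copies of $K_4$. Each of its vertices, edges and triangles lies in $8$, $4$ and $2$ of these copies, respectively.

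We use a special case of the graph decomposition theorem in \cite{BKLO}. There is $\varepsilon>0$ such that, for large $n$, a graph on $n$ vertices with minimum degree at least $(1-\varepsilon)n$ decomposes into copies of $K_{2,2,2,2}$, provided that its degrees are multiples of $6$ and its number of edges is a multiple of $24$.

\begin{proposition}\label{five}
If $(d,e)=(4,5)$, then all sufficiently large $n$ are separating.
\end{proposition}

\begin{proof}
If $n$ is even, then $r_3=1$ and Proposition~\ref{nonzero} applies with $k=3$. Let $n$ be odd. Then $r_3=0$, $r_2\equiv\binom{n-2}2\bmod3$, and $4$ divides $\binom{n-1}3$. If $n\not\equiv1\bmod3$, then $r_2=r_1=0$ and Proposition~\ref{zero} applies. So assume that $n\equiv1\bmod6$, in which case $r_2=1$.

Let $L$ be the family of $4$-sets uncovered by $\PP$. For a pair $S$, the pairs that complete $S$ to a member of $L$ form a graph in which $x$ has degree $2f(S+x)$. By (\ref{rec}), this graph has $1+3f(S)$ edges. A graph with even degrees cannot have exactly one edge, so $f(S)\geq1$. Together with Lemma~\ref{loss}, this gives $f(S)\geq1+(\kappa_2-1)u(S)$. Summing over pairs,
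\begin{equation}\label{lower4}
6|L|\geq4\binom n2+9(\kappa_2-1)u.
\end{equation}

Choose $V_0\subseteq[n]$ of size $v_0\equiv n\bmod{240}$, with $5\leq v_0<245$. The graph of the pairs not contained in $V_0$ has degrees $n-1$ and $n-v_0$, and its number of edges is a multiple of $120$. So it decomposes into copies of $K_{2,2,2,2}$, and the number of copies is a multiple of $5$. Let $L^*$ consist of the $4$-subsets of $V_0$ and the $4$-cliques of these copies. Then $6|L^*|=4\binom n2+O(1)$, and each triple lies in $O(1)$ members of $L^*$.

We check that each $i$-set $R$, $0\leq i\leq3$, lies in $\binom{n-i}{4-i}$ members of $L^*$ modulo $5-i$.
\begin{itemize}
\item If $R\subseteq V_0$, the subsets of $V_0$ contribute $\binom{v_0-i}{4-i}\equiv\binom{n-i}{4-i}$. The copies contribute nothing for $i\geq2$, a multiple of $8$ for $i=1$, and a multiple of $5$ for $i=0$.
\item If $R\not\subseteq V_0$, the count is $0$ or $2$ for $i=3$, is $4$ for $i=2$, and is a multiple of $8$ for $i=1$. These agree with $n-3\equiv0\bmod2$, $\binom{n-2}2\equiv1\bmod3$ and $\binom{n-1}3\equiv0\bmod4$.
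\end{itemize}
So the complement of $L^*$ is $5$-divisible. Theorem~\ref{design} gives a packing $\PP^*$ whose uncovered $4$-sets are those of $L^*$. By (\ref{lower4}), if $u\geq1$ and $n$ is large, then
\[
|\PP^*|-|\PP|=\frac{|L|-|L^*|}5\geq\frac3{10}(\kappa_2-1)u-O(1)>u\geq|\Q|.\qedhere
\]
\end{proof}

\subsection{Combining the Cases}

\begin{theorem}\label{final}
Let $d\geq4$ be even, let $e>d/2$, and put $t=e-d/2+1$. There is $n_0=n_0(d,e)$ with the following property. Let $n\geq n_0$, define the remainders $r_j$ by (\ref{rem}), and suppose that one of these conditions holds:
\begin{enumerate}[(i)]
\item $d\geq2e-4$ or $e\leq5$;
\item $d\geq2e-8$ and $n\not\equiv e\bmod{d/2}$;
\item $r_1=\cdots=r_{t-1}=0$;
\item for some $k$ with $2\leq k\leq t-1$, the remainders $r_k,\ldots,r_{t-1}$ are all nonzero, and either $k\leq4$ or $r_2=\cdots=r_{k-1}=0$.
\end{enumerate}
Then
\[
A'(n,d,e)=A'(n-1,d-1,e)=A(n,d,e)+A'(n,d,e-d),
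\]
and no optimal $(n,d,e)$ bounded-weight code has a word of weight strictly between $e-d$ and $e$.
\end{theorem}

\begin{proof}
By (\ref{parity}), it suffices to show that $n$ is separating. In case (i) we have $t\leq3$ or $(d,e)=(4,5)$, so Proposition~\ref{zero}, \ref{triples} or~\ref{five} applies. Cases (iii) and (iv) are Propositions~\ref{zero} and~\ref{nonzero}. In case (ii) we have $t\leq5$ and $r_{t-1}\neq0$. So either $t=2$, which falls under (i), or (iv) holds with $k=t-1$.
\end{proof}

In cases (i) and (ii) we have $e-d\leq d/2$. The last term is then $0$, $1$ or $\lfloor n/2\rfloor$, which gives Table~\ref{summary}. Conditions (iii) and (iv) describe unions of residue classes modulo $e!$. They can be met at every radius: (iii) holds for $n\equiv e$, and (iv) holds for $n\equiv e-1$ when $t\geq3$.

\section{Conclusion}

For long codes, the worst-case list size reduces exactly to the constant-weight problem when $d\geq2e-5$ or $e\leq5$. For the other parameters, we have proved (\ref{main}) only under the additional hypotheses of Theorems~\ref{bound} and~\ref{final}. The threshold $n_0$ in Theorem~\ref{final} is not explicit.

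We do not know whether (\ref{main}) holds for every even $d$, every $e$ and all large $n$. If it does, then $A'(n,d,e)$ is eventually equal to the lower bound in Theorem~\ref{bound}.

\end{document}
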